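# Preprocessing Lower Bounds for Multi-Target Dataset Selection under Target-Specific Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-Target Kernel Mean Matching (MT-KMM) scores $N$ auxiliary datasets for every preference over $M$ targets using one shared kernel. The kernel can be shared because the target Hessians are approximated by a multiple of the identity. We ask what it costs to do better when the Hessians only satisfy $I\preceq H_r\preceq\kappa I$. We use the local quadratic model from which MT-KMM is derived, with its $\ell_1$ constraint inactive, and measure worst-case relative regret. A selector receives an arbitrary $S$-bit summary of the Hessians, computes $P$ Hessian-vector products before seeing the preference, and computes $t$ more afterwards.

Fix $n,t,\kappa$ and let $M,N\to\infty$. With $O(M^n)$ offline products, one can attain the regret of $n+t$ Chebyshev iterations. We prove a converse. If $P=o(M\min\{N,M^n\})$ and $S=o(M\min\{N,M^n\}^2)$, every randomized selector asymptotically incurs at least that regret, with $\kappa-1$ divided by a factor of at most $1+\pi$. The factor is $1$ when $n=1$. Thus, for $N=O(M)$ and $t=0$, MT-KMM is asymptotically minimax optimal among selectors using $o(MN)$ products and $o(MN^2)$ summary bits. For unrestricted $N$, fixed $\kappa\ge2$ and fixed small $\varepsilon$, reaching regret $\varepsilon$ from offline products alone takes $M^{\Theta(\sqrt\kappa\log(1/\varepsilon))}$ products.

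## 1 Introduction

Priorities among target capabilities change during post-training, and each change calls for a new auxiliary mixture. MT-KMM (Anonymous, 2026) makes such changes cheap. It computes $N+M$ gradients once, forms one $N\times N$ kernel, and then serves any preference without returning to the model. The kernel is independent of the preference because the derivation replaces the Hessian of the weighted target loss by a multiple of the identity.

Without this approximation, every target has its own kernel. Computing all of them takes $MN$ Hessian-vector products and $MN^2$ stored numbers. Running an iterative solver for each new preference avoids this cost but gives up reuse. One might hope for something in between, such as a better shared kernel, a small library of kernels, a learned map from preferences to scores, or a stored preconditioner.

We bound what all such methods can gain in the worst case. Each additional factor of $M$ in offline work is worth about one step of Chebyshev iteration, until the budget approaches the cost of computing all $M$ kernels.

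We contribute: **(i)** a lower bound on the trade-off between offline products, online products and regret, which holds for randomized selectors given an arbitrary summary of bounded length; **(ii)** the exact asymptotic minimax regret when the pool size is at most proportional to the number of targets, which MT-KMM attains when there are no online products; and **(iii)** for large pools, the exponent of $M$ in the cost of serving all preferences offline, up to a factor $\sqrt{1+\pi}<2.04$ and rounding.

## 2 Related Work

**Reusing computation across preferences.** Zeng et al. (2026) introduced KMM for dataset valuation and observed that, for one target, any positive semidefinite metric can replace the identity. Anonymous (2026) extended the isotropic version to several targets. The guarantees in both papers concern sampling error in the gradients and leave the curvature error unquantified. Ramé et al. (2023) also use isotropic Hessians, to justify interpolating single-objective solutions. Kim et al. (2026) construct small sets of policies that approximately serve all preferences. Polynomial expansions of parametric linear systems are standard in model reduction (Ohlberger & Rave, 2016; Bachmayr & Cohen, 2017), and our upper bound is such an expansion. The new result is the converse.

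**Lower bounds for quadratic problems.** The optimality of Chebyshev-type methods for one linear system is classical (Nemirovsky, 1992). Later work covers randomized algorithms (Braverman et al., 2020; Chewi et al., 2023), finite sums (Woodworth & Srebro, 2016) and nonsymmetric systems (Dereziński et al., 2026). These results concern one objective, fixed before the algorithm starts. In our setting, one objective can be solved with $O(M\sqrt\kappa\log(1/\varepsilon))$ offline products, or its solution can be stored in $\widetilde O(N)$ bits. Single-objective bounds therefore say nothing beyond those budgets. Our bound continues to hold up to order $MN$ products and $MN^2$ bits. Sec. A credits the ideas used in the proof.

## 3 Preliminaries

**Setup.** The columns of $\Phi\in\mathbb R^{d\times N}$ are the auxiliary gradients at a reference model $\theta_0$, and $K:=\Phi^\top\Phi\succ0$. Target $r\in[M]$ has gradient $g_r$ and Hessian $H_r$ at $\theta_0$. Throughout,
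$$I\preceq H_r\preceq\kappa I,\qquad \kappa>1 .$$
Put $\beta_r:=\Phi^\top g_r$ and $K_r:=\Phi^\top H_r\Phi$. For a preference $\alpha$ in the simplex $\Delta_M$, the subscript $\alpha$ denotes the weighted average, as in $H_\alpha=\sum_r\alpha_rH_r$.

### 3.1 Local Utility with Target-Specific Curvature

To second order, the step $-\Phi w$ reduces the weighted target loss by
$$u_\alpha(w):=\beta_\alpha^\top w-\tfrac12w^\top K_\alpha w .$$
This is exact for quadratic losses. The maximizer is $w^\star_\alpha=K_\alpha^{-1}\beta_\alpha$. For $\beta_\alpha\ne0$, define the relative regret
$$\operatorname{reg}_\alpha(w):=1-\frac{u_\alpha(w)}{u_\alpha(w_\alpha^\star)}=\frac{\|w-w^\star_\alpha\|_{K_\alpha}^2}{\|w^\star_\alpha\|_{K_\alpha}^2},\qquad \|x\|_A^2:=x^\top Ax. \tag{1}$$
MT-KMM minimizes $\frac12w^\top Kw-\lambda\beta_\alpha^\top w$ over $\|w\|_1\le B$. When the constraint is inactive, it returns $\lambda K^{-1}\beta_\alpha$.

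### 3.2 Selectors with Preprocessing

An **$(S,P,t)$-selector** is a randomized procedure that knows $\kappa$, $\Phi$ and every $g_r$ exactly. It has unlimited computation and works in three stages.

1. It receives an $S$-bit *summary*, which may be any measurable function of the instance and of the selector's random seed.
2. It adaptively requests at most $P$ *offline products* $H_rv$, choosing $r$ and $v$ each time. It keeps the answers exactly, and they do not count toward $S$.
3. It is given $\alpha$ and adaptively requests at most $t$ *online products*, each with $H_\alpha$ or with any single $H_r$. It then outputs $\widehat w$.

For a quadratic loss, a product $H_rv$ is equivalent to one gradient evaluation at $\theta_0+v$. For given $M,N,\kappa$, define
$$\operatorname{Reg}(S,P,t):=\inf_{\text{selectors}}\ \sup_{\text{instances},\ \alpha:\,\beta_\alpha\neq0}\ \mathbb E\operatorname{reg}_\alpha(\widehat w).$$

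Let $T_L$ be the Chebyshev polynomial of degree $L$. Our bounds are stated in terms of
$$\rho_L(\kappa):=T_L\!\Big(\frac{\kappa+1}{\kappa-1}\Big)^{-2}=1-\tanh^2(L\vartheta_\kappa),\qquad \vartheta_\kappa:=2\operatorname{arsinh}\frac1{\sqrt{\kappa-1}}. \tag{2}$$

## 4 The Trade-off between Preprocessing and Regret

### 4.1 Precomputed Chebyshev Iterations

We first record what standard methods achieve.

**Theorem 4.1** (Upper bound)**.** *Let $n\ge1$ and $t\ge0$. If $P\ge\sum_{j=2}^nM^j$, then*
$$\operatorname{Reg}(0,P,t)\le\rho_{n+t}(\kappa).$$
*For $n=1$ and $t=0$, this bound is attained by MT-KMM with $\lambda=2/(\kappa+1)$ and an inactive constraint. Moreover, $\operatorname{Reg}(0,MN,0)=0$. For $\varepsilon\in(0,1)$, a summary of $O(MN^2\log(2N\kappa/\varepsilon))$ bits gives regret at most $\varepsilon$ with no products.*

The proof is in Sec. B.1.

### 4.2 A Lower Bound for All Selectors

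**Theorem 4.2** (Lower bound)**.** *Let $n\ge1$, $t\ge0$, $M\ge2n$ and $N\ge2^{n-1}+t+1$. Define*
$$q:=\min\left\{\Big\lfloor\frac M{2n}\Big\rfloor^{n},\ \Big\lfloor\frac N{2^{n-1}+t+1}\Big\rfloor\right\},\qquad \Gamma:=\frac{\big(\sqrt{\pi(n-1)}+\sqrt{t+1}\big)^2}{n+t},$$
$$\delta:=\frac{160(t+1)^2}{q}\left(\frac PM+\sqrt{\frac SM}+t+1\right).$$
*Then, for every $\kappa>1$,*
$$\operatorname{Reg}(S,P,t)\ \ge\ (1-\delta)\,\rho_{n+t}\Big(1+\frac{\kappa-1}{\Gamma}\Big). \tag{3}$$

**Remark 4.1.** By Cauchy–Schwarz, $1\le\Gamma\le1+\pi$. Also $\Gamma=1$ when $n=1$, and $\Gamma\to1$ as $t/n\to\infty$. The loss $\delta$ is multiplicative and independent of $\kappa$, so Eq. (3) remains informative when the regret is exponentially small. The proof occupies Secs. B.2–B.5.

**Remark 4.2.** The hard instances have $K=I$, and every gradient has entries $\pm d^{-1/2}$. Raw and normalized signed gradients therefore coincide. The hard preferences involve only $n+1$ targets. The lower bound also holds when scores are restricted to $\|w\|_1\le B$, for any $B>0$.

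## 5 Consequences

In this section $\kappa,n,t,\varepsilon$ are fixed, and implied constants may depend on them. The corollaries are proved in Sec. B.5.

**The shared kernel is optimal when targets are numerous.**

**Corollary 5.1.** *Let $M,N\to\infty$ with $P=o(M\min\{M,N\})$ and $S=o(M\min\{M,N\}^2)$. Then $\operatorname{Reg}(S,P,t)\to\rho_{t+1}(\kappa)$.*

For $t=0$ the limit is $\big(\frac{\kappa-1}{\kappa+1}\big)^2$, which is the guarantee of MT-KMM. If $N=O(M)$, any fixed improvement requires $\Omega(MN)$ products or $\Omega(MN^2)$ bits. By Thm. 4.1, $MN$ products remove the regret entirely.

**For polynomial pools, a cheaper method gains only a bounded factor.** MT-KMM guarantees a fraction $4\kappa/(\kappa+1)^2$ of the optimal utility.

**Corollary 5.2.** *Let $M,N\to\infty$ with $N\le M^n$, $P=o(MN)$ and $S=o(MN^2)$. Then*
$$\limsup\big(1-\operatorname{Reg}(S,P,t)\big)\le(1+\pi)\big(1-\rho_{n+t}(\kappa)\big)\le(1+\pi)(n+t)^2\frac{4\kappa}{(\kappa+1)^2}.$$

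This covers any library of $o(M/b)$ kernels or preconditioners with $b$ bits per entry. The library may be chosen with full knowledge of the Hessians and used in any way.

**For large pools, the required accuracy determines the exponent of $M$.**

**Corollary 5.3.** *Let $\varepsilon\in(0,1)$ and $\ell:=\operatorname{arcosh}(\varepsilon^{-1/2})/\vartheta_\kappa$. Put*
$$n_-:=\Big\lceil\frac{\ell}{\sqrt{1+\pi}}\Big\rceil-t,\qquad n_+:=\lceil\ell\rceil-t,$$
*and suppose $n_-\ge2$. As $M\to\infty$, the least $P$ for which $\operatorname{Reg}(0,P,t)\le\varepsilon$ holds for every $N$ is $\Omega(M^{n_-})$ and $O(M^{n_+})$.*

For $\kappa\ge2$ and $\varepsilon\le1/2$, we have $\ell=\Theta(\sqrt\kappa\log(1/\varepsilon))$ with absolute constants.

## 6 Conclusion

In the local quadratic model, no preprocessing within the budgets of Thm. 4.2 does much better than precomputed Chebyshev iterations, and MT-KMM is the first of those iterations. For $n\ge2$, a factor of at most $1+\pi$ in $\kappa-1$ separates our bounds, and we do not know the exact constant.

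The results concern worst-case relative regret of continuous scores. They do not address additive regret at a fixed $\ell_1$ radius, top-$k$ post-processing or downstream accuracy. The lower bound needs large $M$ and $N$, and it is vacuous for the eight-target benchmark of Anonymous (2026).

## A Additional Related Work

**Encoding matrix products in quadratic forms.** Placing orthogonal matrices on the edges of a path is the Feynman–Kitaev clock construction (Kitaev et al., 2002). Versions with several local clocks appear in Breuckmann & Terhal (2014). The weighted cube below is a Gibbs sampler for a Pólya urn, a type of chain studied by Khare & Zhou (2009). Here the preference chooses the matrices, and arcsine weights on the cube keep the cost of this choice within a constant factor of the Chebyshev bound.

**Lower bounds with advice.** Lem. B.5 is a continuous form of pointer chasing (Nisan & Wigderson, 1993). Removing advice by running many instances together is a known technique; see Chung et al. (2020). Chakraborty et al. (2018) prove bounds with advice for a single Boolean matrix-vector product. The comparison of Haar and Gaussian matrices in Lem. B.4 follows Marcus & Pisier (1981) and Tropp (2012).

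## B Analysis of Selectors with Preprocessing

### B.1 Proof of Theorem 4.1

We use Chebyshev iteration (Golub & Varga, 1961). The matrix $A_\alpha:=K^{-1}K_\alpha$ is self-adjoint in the $K_\alpha$ inner product and has spectrum in $[1,\kappa]$. Put
$$x:=\frac{\kappa+1}{\kappa-1},\qquad C:=xI-\frac{2A_\alpha}{\kappa-1},\qquad y_j:=\big(T_j(x)I-T_j(C)\big)w^\star_\alpha .$$
The spectrum of $C$ lies in $[-1,1]$, so $y_j/T_j(x)$ has regret at most $\rho_j(\kappa)$. The Chebyshev recurrence gives
$$y_0=0,\qquad y_1=\frac{2}{\kappa-1}K^{-1}\beta_\alpha,\qquad y_{j+1}=2Cy_j-y_{j-1}+2T_j(x)y_1 .$$
In particular, $y_1/T_1(x)=\frac2{\kappa+1}K^{-1}\beta_\alpha$ is the MT-KMM solution.

Write $A_r:=K^{-1}K_r$. Offline, compute all vectors $A_{r_j}\cdots A_{r_1}K^{-1}\beta_{r_0}$ with $j\le n-1$. This takes $\sum_{j=2}^nM^j$ products. For every $\alpha$, both $y_{n-1}$ and $y_n$ are known linear combinations of these vectors. Each online product advances the recurrence by one step, which proves the first bound.

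The $MN$ products $H_r\Phi e_i$ determine every $K_r$ and hence every $w^\star_\alpha$. For the last claim, store the symmetric matrices $K^{-1/2}K_rK^{-1/2}$ to entrywise accuracy $\eta/N$, where $\eta=\sqrt\varepsilon/2$. The resulting approximation satisfies $(1-\eta)K_\alpha\preceq\widetilde K_\alpha\preceq(1+\eta)K_\alpha$. Thus $\widetilde K_\alpha^{-1}\beta_\alpha$ has regret at most $(\eta/(1-\eta))^2\le\varepsilon$. □

### B.2 The Hard Instances

**Proof sketch.** A preference uses $n$ targets to spell out an address $i$ among $q$ possibilities. One further target $r$ holds $t+1$ hidden rotations, and one block of the optimal scores is proportional to their product applied to $e_i$. Offline, there are too many pairs $(r,i)$ to prepare for. Online, there is one product too few.

This block must also account for enough of the utility. We show that it does when the total mass times the total resistance of an underlying graph is $O((n+t)^2)$. If each address target controlled one edge of a path, that edge would receive only about $1/n$ of the preference weight, and the product would be at least of order $n^3$. We instead let each address target control a whole direction of a cube.

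**Parameters.** Put
$$D:=n-1,\quad h:=t+1,\quad L:=D+h,\quad m:=\lfloor M/(2n)\rfloor,\quad J:=M-nm\ge M/2,\quad \tau:=\frac1{D+1/2}.$$
Let $b_l:=4^{-l}\binom{2l}l$. We use the standard facts
$$\sum_{l=0}^Db_lb_{D-l}=1,\qquad b_{l-1}=\frac{l}{l-1/2}\,b_l,\qquad b_l\ge\frac1{2\sqrt l}\quad(l\ge1). \tag{4}$$

**Graph.** Take the cube $\{0,1\}^D$ with origin $o$, and attach a path $v_0,v_1,\dots,v_h$ at the opposite corner $v_0$. When $D=0$, we have $o=v_0$. Write $v:=v_h$. A cube vertex $y$ of Hamming weight $l$ has mass
$$\nu(y):=b_lb_{D-l}\Big/\binom Dl .$$
Set $\nu(v_l):=\tau$ for $1\le l<h$, and $\nu(v):=\tau/2$. By Eq. (4), $\nu(v_0)=b_D\ge\tau/2$.

**Datasets.** Let $d>N$ be a power of two, and let $\Phi$ consist of $N$ columns of a normalized Hadamard matrix. Then $K=I$. Assign $q$ datasets, indexed by $\mathbb Z_q$, to each vertex. This uses $(2^D+h)q\le N$ datasets, and the others play no role. Write the block of $w$ at vertex $y$ as $w_y=\sqrt{\nu(y)}f_y\in\mathbb R^q$. Let $\Pi$ be the cyclic shift $e_i\mapsto e_{i+1}$ on $\mathbb R^q$.

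**Targets.** Each target has Hessian $I+(\kappa-1)\Phi E\Phi^\top$, with $E$ defined below. The index $a$ ranges over $\{0,\dots,m-1\}$.

- *Source targets* $(0,a)$ have $E=0$. Their gradient is that of dataset $(o,a\bmod q)$.
- *Address targets* $(j,a)$, for $1\le j\le D$, have
$$w^\top Ew=\sum_{y:\,y_j=0}\frac{\nu(y)\nu(y')}{\nu(y)+\nu(y')}\,\big\|f_{y'}-\Pi^{am^j}f_y\big\|^2,$$
where $y'$ is $y$ with coordinate $j$ set to $1$.
- *Hidden targets* $r\in[J]$ have
$$w^\top Ew=\frac\tau4\sum_{l=1}^h\big\|f_{v_l}-O_{r,l}f_{v_{l-1}}\big\|^2,$$
where the $O_{r,l}$ are orthogonal $q\times q$ matrices.

The gradient of every address target and hidden target is a Hadamard column outside the pool. These targets therefore have $\beta=0$.

In all cases $0\preceq E\preceq I$, so the instance is admissible. For an address target, the edges form a matching, and Cauchy–Schwarz gives
$$\frac{\nu\nu'}{\nu+\nu'}(\|f\|+\|f'\|)^2\le\nu\|f\|^2+\nu'\|f'\|^2.$$
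For a hidden target, the form is at most $\frac\tau2\sum_l(\|f_{v_l}\|^2+\|f_{v_{l-1}}\|^2)\le\|w\|^2$.

**Preferences.** Fix $p_0\in(0,1)$. Choose $p_1,p_2$ with
$$p_1+p_2=1-p_0,\qquad p_1:p_2=\sqrt{\pi D}:\sqrt h.$$
Since $q\le m^n$, every $i\in\{0,\dots,q-1\}$ has an expansion $i=\sum_{j=0}^Da_jm^j$ with digits in $\{0,\dots,m-1\}$. The preference $\alpha(r,i)$ puts weight $p_0$ on $(0,a_0)$, weight $p_1/D$ on each $(j,a_j)$ with $j\ge1$, and weight $p_2$ on hidden target $r$. When $D=0$, all terms involving $p_1$ are omitted here and below.

For scalar functions $\varphi$ on the graph, define
$$\mathcal Q(\varphi):=\sum_y\nu(y)\varphi_y^2+(\kappa-1)\sum_{\text{edges }yy'}c_{yy'}(\varphi_y-\varphi_{y'})^2 .$$
Here $c_{yy'}=\frac{p_1}D\frac{\nu(y)\nu(y')}{\nu(y)+\nu(y')}$ on cube edges and $c_{yy'}=p_2\tau/4$ on path edges. Let $A$ be the matrix of $\mathcal Q$ in the coordinates $\sqrt{\nu(y)}\varphi_y$, and put $G:=A^{-1}$. The matrix $G$ does not depend on $r$, $i$ or the rotations. Its entries are positive, because $A$ is positive definite and irreducible with nonpositive off-diagonal entries.

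**Lemma B.1** (Reduction to one hidden vector)**.** *Let $\alpha=\alpha(r,i)$ and $z:=O_{r,h}\cdots O_{r,1}e_i$. For every $w$,*
$$\operatorname{reg}_\alpha(w)\ge\frac{G_{ov}^2}{G_{oo}G_{vv}}\,\Big\|\frac{w_v}{p_0G_{ov}}-z\Big\|^2 .$$

*Proof.* On the cube, put $U_y:=\Pi^{\sum_{j\ge1}a_jm^jy_j}$. On the path, put $U_{v_l}:=O_{r,l}\cdots O_{r,1}U_{v_0}$. Substituting $f_y=U_y\varphi_y$, now with $\varphi_y\in\mathbb R^q$, turns each squared edge difference in $w^\top K_\alpha w$ into $\|\varphi_y-\varphi_{y'}\|^2$. Hence, on the assigned datasets,
$$K_\alpha=U(A\otimes I_q)U^\top,\qquad U:=\operatorname{diag}(U_y).$$
On the other datasets, $K_\alpha$ is the identity and $\beta_\alpha$ vanishes.

The only nonzero block of $\beta_\alpha$ is $p_0e_{a_0}$, at $o$. Since $U_o=I$ and $U_ve_{a_0}=z$,
$$(w^\star_\alpha)_v=p_0G_{ov}z,\qquad \|w^\star_\alpha\|^2_{K_\alpha}=p_0^2G_{oo},\qquad (K_\alpha^{-1})_{vv}=G_{vv}I_q .$$
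By the Schur complement formula, $\|x\|_{K_\alpha}^2\ge\|x_v\|^2/G_{vv}$ for all $x$. Apply this to $x=w-w^\star_\alpha$ in Eq. (1). □

### B.3 The Utility Carried by the Hidden Vector

**Lemma B.2** (An extremal property of the uniform path)**.** *Let $G$ be the inverse of the matrix of the form*
$$\sum_{l=0}^L\nu_l\varphi_l^2+\sum_{l=1}^L\frac{(\varphi_l-\varphi_{l-1})^2}{R_l},\qquad \nu_l,R_l>0 .$$
*With $\bar\nu:=\sum_l\nu_l$ and $\bar R:=\sum_lR_l$,*
$$\frac{G_{0L}^2}{G_{00}G_{LL}}\ge T_L\Big(1+\frac{\bar\nu\bar R}{2L^2}\Big)^{-2}.$$

*Proof.* Define
$$X(a):=\begin{pmatrix}1&a\\0&1\end{pmatrix},\quad Y(b):=\begin{pmatrix}1&0\\b&1\end{pmatrix},\quad W:=Y(\nu_L)X(R_L)\cdots Y(\nu_1)X(R_1)Y(\nu_0).$$
With the currents $I_l=(\varphi_l-\varphi_{l-1})/R_l$, the equation at vertex $l$ reads $I_{l+1}=I_l+\nu_l\varphi_l$. The last column of $G$ has boundary currents $I_0=0$ and $I_{L+1}=1$. The first column has $I_0=-1$ and $I_{L+1}=0$. Thus
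$$W\binom{G_{0L}}0=\binom{G_{LL}}1,\qquad W\binom{G_{00}}{-1}=\binom{G_{0L}}0 .$$
Since $\det W=1$, we get $W_{11}=G_{LL}/G_{0L}$ and $W_{22}=G_{00}/G_{0L}$. Consequently,
$$G_{00}G_{LL}/G_{0L}^2\le(\operatorname{tr}W/2)^2.$$

Merge the two outer factors of $W$ inside the trace. Then $\operatorname{tr}W=\operatorname{tr}\prod_{l=1}^LX(a_l)Y(b_l)$ for some $a_l,b_l\ge0$ with sums $\bar R$ and $\bar\nu$. Maximize this trace over all such parameters. After deleting identity factors and merging cyclic neighbors of the same type, a maximizer is an alternating product of $L'$ pairs with positive parameters, where $1\le L'\le L$. It is also a maximizer among products of $L'$ pairs.

Let $V$ range over the $2L'$ cyclic rotations of this product. The derivative of the trace with respect to the parameter of an $X$ factor equals $V_{21}$, for the rotation cut on either side of that factor. For a $Y$ factor it equals $V_{12}$. Every cut is adjacent to one factor of each type. The Lagrange conditions therefore show that $V_{21}$ and $V_{12}$ are the same for all rotations, and both are positive. It follows that
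$$(V_{11}-V_{22})^2=(\operatorname{tr}V)^2-4-4V_{12}V_{21}$$
is also constant. Call it $\Delta^2$, with $\Delta\ge0$.

Moving the cut past $X(a)$ changes $V_{11}-V_{22}$ by $2aV_{21}>0$ in absolute value. This difference only takes the values $\pm\Delta$, so $a=\Delta/V_{21}$. Thus all $a_l$ are equal, and in the same way all $b_l$ are equal. Half the maximal trace is therefore
$$T_{L'}\Big(1+\frac{\bar\nu\bar R}{2L'^2}\Big)=\cosh\Big(2L'\operatorname{arsinh}\frac{\sqrt{\bar\nu\bar R}}{2L'}\Big).$$
This increases with $L'$, because $\operatorname{arsinh}$ is concave on $[0,\infty)$. □

**Lemma B.3** (The arcsine cube)**.** *The matrix $G$ of Sec. B.2 satisfies*
$$\frac{G_{ov}^2}{G_{oo}G_{vv}}\ge\rho_{L}\Big(1+\frac{(1-p_0)(\kappa-1)}\Gamma\Big).$$

*Proof.* The ratio is unchanged by rescaling coordinates, so we may work in the coordinates $\varphi_y$. The columns of the inverse at $o$ and $v$ are then the unique maximizers of $2\varphi_o-\mathcal Q(\varphi)$ and $2\varphi_v-\mathcal Q(\varphi)$. Both are invariant under permutations of the cube coordinates. We may therefore restrict $\mathcal Q$ to functions that are constant on Hamming levels. This gives a path with $L$ edges, as in Lem. B.2.

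Level $l$ of the cube has mass $b_lb_{D-l}$, so the total mass is
$$\bar\nu=1+(h-\tfrac12)\tau=\tau L.$$
For $1\le l\le D$, put $l':=D+1-l$. There are $l\binom Dl=l'\binom D{l-1}$ edges between levels $l-1$ and $l$. By Eq. (4),
$$(\kappa-1)R_l=\frac D{p_1}\Big(\frac1{l'\,b_{l-1}b_{l'}}+\frac1{l\,b_lb_{l'-1}}\Big)=\frac{D^2}{p_1\,l\,l'\,b_lb_{l'}}\le\frac{4D^2}{p_1\sqrt{ll'}} .$$
Since $x\mapsto(x(D+1-x))^{-1/2}$ is convex,
$$\sum_{l=1}^D\frac1{\sqrt{ll'}}\le\int_0^{D+1}\frac{dx}{\sqrt{x(D+1-x)}}=\pi .$$
Each of the remaining $h$ edges has $(\kappa-1)R_l=4/(p_2\tau)$. Using $D\tau\le1$ and the choice of $p_1,p_2$,
$$(\kappa-1)\bar\nu\bar R\le4L\Big(\frac{\pi D}{p_1}+\frac h{p_2}\Big)=\frac{4L^2\Gamma}{1-p_0}.$$
The claim follows from Lem. B.2 and Eq. (2). □

### B.4 Predicting the Hidden Vector

**Lemma B.4** (Gaussian comparison)**.** *Let $\Omega$ be a Haar orthogonal $s\times s$ matrix, and let $C_1,C_2$ be fixed matrices of operator norm at most $1$. Then*
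$$\mathbb E\exp\Big(\frac s{12}\|C_1\Omega C_2\|_F^2\Big)\le2^{\|C_1\|_F^2\|C_2\|_F^2/2}.$$

*Proof.* A standard Gaussian matrix has a polar decomposition $\Xi=\Omega|\Xi|$, with $\Omega$ Haar and independent of $|\Xi|$. By orthogonal invariance, $\mathbb E[\Xi\mid\Omega]=(\mathbb E\sigma)\Omega$, where $\sigma$ is a uniformly chosen singular value of $\Xi$. We have $\mathbb E\sigma^2=s$ and $\mathbb E\sigma^4=s(2s+1)\le3s^2$. Hölder's inequality gives
$$(\mathbb E\sigma)^2\ge(\mathbb E\sigma^2)^3/\mathbb E\sigma^4\ge s/3.$$
By conditional Jensen, the expectation in the lemma is at most $\mathbb E\exp(\|C_1\Xi C_2\|_F^2/4)$.

This squared norm has the form $\sum_j\omega_j\xi_j^2$, with independent standard Gaussians $\xi_j$ and weights $\omega_j\in[0,1]$ summing to $\|C_1\|_F^2\|C_2\|_F^2$. Finally, $\mathbb Ee^{\omega\xi^2/4}=(1-\omega/2)^{-1/2}\le2^{\omega/2}$ for $\omega\in[0,1]$. □

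Now let the $O_{r,l}$ be independent Haar matrices. A *probe* of $r$ submits vectors $x_l,x_l'$ for all $l\in[h]$ and receives all the products $O_{r,l}x_l$ and $O_{r,l}^\top x'_l$. The *known subspace* of $O_{r,l}$ is the span of the vectors $x_l$ and $O_{r,l}^\top x_l'$ obtained so far.

We use the usual conditioning property of Haar measure. After any adaptive sequence of products with these matrices or their transposes, the matrices are conditionally independent. Each is determined on its known subspace. On the orthogonal complement, it is a uniformly random isometry onto the complement of the image of that subspace. This follows by induction from invariance, since each answer fixes the image of at most one new direction of one matrix.

**Lemma B.5** (Chasing rotations with a summary)**.** *Suppose an algorithm receives an $S$-bit function of the matrices and makes $P$ adaptive probes. It then receives an independent uniform pair $(r,i)\in[J]\times\mathbb Z_q$, makes $h-1$ further adaptive probes of any indices, and outputs $\widehat z$. Then*
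$$\mathbb E\|\widehat z-O_{r,h}\cdots O_{r,1}e_i\|^2\ge1-\frac{80h^2}q\Big(\frac PJ+\sqrt{\frac SJ}+h\Big).$$

*Proof.* Fix the algorithm's random seed. We may assume that the right side is positive. Put
$$k:=\big\lfloor\sqrt{S/J}/h\big\rfloor+1\le q,\qquad\Lambda:=2P/J+2kh .$$

*Step 1: many executions in parallel.* Fix a set $\mathcal I\subset\mathbb Z_q$ of size $k$. Also fix a summary string, whether or not it is the correct one. Run the offline stage once, and then run the $Jk$ online executions for $(r,i)\in[J]\times\mathcal I$ in parallel. Round $l$ consists of the $l$-th online probe of every execution, and round $0$ is the offline stage. There are at most $J\Lambda/2$ probes in total.

For $l\in[h]$, let $Q_{r,l}$ project onto the known subspace of $O_{r,l}$ after round $l-1$. Let $Q_{r,h+1}$ project onto the span of the $k$ outputs belonging to $r$. Each probe adds at most two dimensions to a known subspace, so
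$$\sum_r\operatorname{rank}Q_{r,l}\le J\Lambda\qquad(1\le l\le h+1). \tag{5}$$
Let $Z_{r,0}$ have columns $e_i$ for $i\in\mathcal I$, and put $Z_{r,l}:=O_{r,l}Z_{r,l-1}$. Define
$$\chi_{r,l}:=\|Q_{r,l+1}O_{r,l}(I-Q_{r,l})Z_{r,l-1}\|_F\cdot\mathbf 1\{\operatorname{rank}Q_{r,l}\le q/2\}.$$

Call $r$ *heavy* if it is probed more than $q/4$ times. At most $2J\Lambda/q$ indices are heavy. For every other $r$, all the indicators equal $1$, and the triangle inequality gives
$$\|Q_{r,l+1}Z_{r,l}\|_F\le\|Q_{r,l}Z_{r,l-1}\|_F+\chi_{r,l}.$$
Iterating and applying Cauchy–Schwarz yields, for such $r$,
$$\|Q_{r,h+1}Z_{r,h}\|_F^2\le2h\Big(\|Q_{r,1}Z_{r,0}\|_F^2+\sum_{l=1}^h\chi_{r,l}^2\Big). \tag{6}$$
For heavy $r$, the left side is at most $k$.

*Step 2: an exponential moment.* Let $\mathcal F_l$ be generated by

- all answers through round $l-1$;
- the entire matrices $O_{r,j}$ with $j<l$;
- the round-$l$ answers from the matrices $O_{r,j}$ with $j>l$.

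The last item is empty for $l=h$. These $\sigma$-fields increase. The matrices $Q_{r,l}$, $Q_{r,l+1}$ and $Z_{r,l-1}$ are $\mathcal F_l$-measurable, as are all $\chi_{r,j}$ with $j<l$. For $l=h$, this uses the fact that the outputs are determined after round $h-1$.

The information in $\mathcal F_l$ comes from an adaptive sequence of products. The only products involving $O_{r,l}$ are those made through round $l-1$. Given $\mathcal F_l$, the matrices $O_{r,l}$ are therefore independent over $r$. Whenever $\operatorname{rank}Q_{r,l}\le q/2$, we can write
$$O_{r,l}(I-Q_{r,l})=V'\Omega V^\top .$$
Here $V,V'$ are $\mathcal F_l$-measurable with orthonormal columns, and $\Omega$ is conditionally Haar of size at least $q/2$.

Apply Lem. B.4 with $C_1=Q_{r,l+1}V'$ and $C_2=V^\top Z_{r,l-1}$. Their squared Frobenius norms are at most $\operatorname{rank}Q_{r,l+1}$ and $k$. By Eq. (5),
$$\mathbb E\Big[\exp\Big(\frac q{24}\sum_r\chi_{r,l}^2\Big)\,\Big|\,\mathcal F_l\Big]\le2^{kJ\Lambda/2}.$$
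Conditioning successively on $\mathcal F_h,\dots,\mathcal F_1$ gives
$$\mathbb E\exp\Big(\frac q{24}\sum_{r,l}\chi_{r,l}^2\Big)\le2^{hkJ\Lambda/2}.$$

*Step 3: the actual summary.* The exponential for the actual summary is at most the sum of the exponentials over all $2^S$ strings. By Jensen's inequality and $24\ln2<17$, the execution with the actual summary satisfies
$$\mathbb E\sum_{r,l}\chi_{r,l}^2\le\frac{17}q\Big(S+\frac{hkJ\Lambda}2\Big). \tag{7}$$

*Step 4: averaging over addresses.* Choose $\mathcal I$ uniformly at random. The projectors $Q_{r,1}$ do not depend on $\mathcal I$, so Eq. (5) gives
$$\mathbb E\sum_r\|Q_{r,1}Z_{r,0}\|_F^2\le kJ\Lambda/q.$$
Combining this with Eqs. (6) and (7) and the count of heavy indices,
$$\begin{aligned}\frac1{Jk}\,\mathbb E\sum_r\|Q_{r,h+1}Z_{r,h}\|_F^2&\le\frac1q\Big(2\Lambda+2h\Lambda+17h^2\Lambda+\frac{34hS}{Jk}\Big)\\&\le\frac{76h^2}q\Big(\frac PJ+\sqrt{\frac SJ}+h\Big).\end{aligned}$$
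The last step uses $\Lambda\le2(P/J+\sqrt{S/J}+h)$ and $S/(Jk)\le h\sqrt{S/J}$.

Each output $\widehat z$ lies in the range of $Q_{r,h+1}$. The corresponding column $z$ of $Z_{r,h}$ is a unit vector, so $\|\widehat z-z\|^2\ge1-\|Q_{r,h+1}z\|^2$. Averaging over $r$, $\mathcal I$ and $i\in\mathcal I$ proves the lemma. □

### B.5 Proofs of Theorem 4.2 and the Corollaries

*Proof of Theorem 4.2.* Assume $\delta<1$, since otherwise there is nothing to prove. Run any selector on the instance of Sec. B.2, with independent Haar rotations and the preference $\alpha(r,i)$ for a uniform pair $(r,i)$.

The gradients, the source Hessians and the address Hessians are fixed. A product with the Hessian of a hidden target requires only the vectors $O_{r,l}f_{v_{l-1}}$ and $O_{r,l}^\top f_{v_l}$ for the queried blocks $f$, so one probe simulates it. A product with $H_{\alpha(r,i)}$ involves one hidden target and also takes one probe. Lem. B.5 therefore applies to $\widehat z:=\widehat w_v/(p_0G_{ov})$. Using $J\ge M/2$ and Lems. B.1 and B.3,
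$$\mathbb E\operatorname{reg}_{\alpha(r,i)}(\widehat w)\ge(1-\delta)\,\rho_{n+t}\Big(1+\frac{(1-p_0)(\kappa-1)}\Gamma\Big).$$
The worst case is at least this average. Letting $p_0\to0$ proves Eq. (3).

Finally, $K_\alpha\succeq I$ gives $\|w^\star_\alpha\|_1\le p_0\sqrt N$. For small $p_0$, the optimum thus lies in any prescribed $\ell_1$ ball of positive radius, which proves the last claim of Remark 4.2. □

*Proof of Corollary 5.1.* Take $n=1$. Then $\Gamma=1$, $q=\Theta(\min\{M,N\})$ and $\delta\to0$. Thms. 4.1 and 4.2 give the same limit. □

For the other two corollaries, put $\kappa':=1+(\kappa-1)/\Gamma$. Concavity of $\operatorname{arsinh}$ gives
$$\vartheta_{\kappa'}\le\sqrt{1+\pi}\;\vartheta_\kappa. \tag{8}$$

*Proof of Corollary 5.2.* Here $q=\Theta(N)$ and $\delta\to0$. By Thm. 4.2, the limit superior is at most $\tanh^2((n+t)\vartheta_{\kappa'})$. Both inequalities follow from Eq. (8), the bound $\tanh(cx)\le c\tanh x$ for $c\ge1$ and $x\ge0$, and the identity $\tanh^2\vartheta_\kappa=4\kappa/(\kappa+1)^2$. □

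*Proof of Corollary 5.3.* Since $n_++t\ge\ell$, we have $\rho_{n_++t}(\kappa)\le\varepsilon$. Thm. 4.1 then gives the upper bound.

For the lower bound, take $n=n_--1\ge1$ and $N=M^n$. Then $n+t<\ell/\sqrt{1+\pi}$, so Eq. (8) gives $\rho_{n+t}(\kappa')>\varepsilon$. By Thm. 4.2, regret at most $\varepsilon$ forces
$$\delta\ge1-\varepsilon/\rho_{n+t}(\kappa')>0.$$
Since $S=0$ and $q=\Theta(M^n)$, this requires $P=\Omega(M^{n+1})=\Omega(M^{n_-})$. □
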